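# Recovering a Low-Rank Covariance Matrix From Noiseless Rank-One Measurements: A Short Proof by Bordering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Fang, Ma, Wang and Leus showed that a fixed $N\times N$ positive semi-definite (PSD) matrix of rank $K$ can be recovered analytically, with probability one, from $(N-K)(2K+1)+K^2$ noiseless rank-one measurements of a structured random design. This letter gives a simpler proof. We measure along the truncations of $2K+1$ random vectors and rebuild the matrix one row and column at a time. Each new column lies in the range of the block already found, so each step is a linear system in at most $2K+1$ real unknowns. No null space, invertible submatrix, random change of basis or completion formula is needed. The proof covers any fixed PSD matrix of rank at most $K$ and yields a factor of it in $\mathcal O(NK^3)$ exact operations. With one further observation, it also covers the original measurement vectors when the rank equals $K$.**

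***Index Terms*—Bordering, covariance sketching, exact recovery, positive semi-definite matrices, rank-one measurements.**

## I. Introduction

Phase retrieval, covariance sketching and quantum tomography all require a low-rank PSD matrix to be inferred from a few values of its quadratic form. This is usually done by convex programming [2], [3] or gradient descent [4]. Wang *et al.* [1] showed that, with designed measurement vectors, $(N-K)(2K+1)+K^2$ values suffice for an analytical solution.

Earlier algebraic arguments fall into two families. Subspace methods recover small compressions of the matrix and then join them. In [1], each of $N-K$ compressions supplies a null vector, these vectors are proved independent, and the matrix is fitted on their orthogonal complement. Bishop and Yu [5] and Sofi *et al.* [6] work with overlapping principal submatrices, and [6] reaches the same count for generic matrices. Completion methods instead measure selected entries and compute the others. For rank one, Finkelstein [7] obtained the count $3N-2$. For general rank, Baldwin, Deutsch and Kalev [8] complete the matrix from its first $K$ rows through a vanishing Schur complement. Combined with polarization and a random change of basis, their argument gives the shortest earlier route to the theorem that we know. Both families need a small block that already carries the full rank.

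The proof given here needs no such block. It repeats a single step, starting from the empty matrix, and that step is the same whether the known block is singular or not. Its two ingredients are classical and are proved below: a range inclusion for PSD matrices [9] and a dimension count for random equations. Fitting columns in a previously learned subspace is familiar from adaptive matrix completion [10], and locating each unknown from known ones is the principle of lateration, used for phase retrieval in [11]. Our contribution is a nonadaptive nested design for which the two ingredients make up the whole proof.

## II. Problem Formulation

Let $1\le K\le N$, and let $\boldsymbol R\in\mathbb C^{N\times N}$ be PSD with rank at most $K$. A rank-one measurement along $\boldsymbol a\in\mathbb C^N$ is the number

$$y=\boldsymbol a^H\boldsymbol R\boldsymbol a. \tag{1}$$

The task is to compute $\boldsymbol R$ by a finite sequence of linear algebra operations from

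$$M=(N-K)(2K+1)+K^2 \tag{2}$$

such numbers, with all vectors chosen before any measurement is seen.

The guarantee sought is that of [1]. Measurements are noiseless, arithmetic is exact, and for each fixed $\boldsymbol R$ recovery must succeed with probability one over the design. A single draw is not required to work for all matrices at once.

We write $\boldsymbol R_j$ for the leading $j\times j$ block of $\boldsymbol R$, with $\boldsymbol R_0$ empty. The column space is denoted by $\mathrm{col}(\cdot)$, and $\boldsymbol g(1:j)$ consists of the first $j$ entries of $\boldsymbol g$.

## III. Proposed Method

Draw independent standard complex Gaussian vectors $\boldsymbol g_1,\ldots,\boldsymbol g_{2K+1}\in\mathbb C^N$. For $j=1,\ldots,N$, let $y_{j,m}$ be the measurement along

$$\boldsymbol a_{j,m}=\begin{bmatrix}\boldsymbol g_m(1:j)\\ \boldsymbol 0\end{bmatrix},\qquad 1\le m\le M_j\triangleq 2\min(j-1,K)+1. \tag{3}$$

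We show that the $j$th group of measurements takes us from $\boldsymbol R_{j-1}$ to $\boldsymbol R_j$.

### A. Recovering One Border

Suppose that $\boldsymbol R_{j-1}$ is known, and write

$$\boldsymbol R_j=\begin{bmatrix}\boldsymbol R_{j-1}&\boldsymbol b\\ \boldsymbol b^H&c\end{bmatrix}.$$

Factor $\boldsymbol R=\boldsymbol X\boldsymbol X^H$. Let $\boldsymbol Y$ consist of the first $j-1$ rows of $\boldsymbol X$, and let $\boldsymbol x^H$ be the $j$th row. Then

$$\boldsymbol b=\boldsymbol Y\boldsymbol x\in\mathrm{col}(\boldsymbol Y)=\mathrm{col}(\boldsymbol Y\boldsymbol Y^H)=\mathrm{col}(\boldsymbol R_{j-1}). \tag{4}$$

The unknown border therefore lies in the known real vector space

$$\mathcal S_j=\left\{\begin{bmatrix}\boldsymbol 0&\boldsymbol b\\ \boldsymbol b^H&c\end{bmatrix}:\ \boldsymbol b\in\mathrm{col}(\boldsymbol R_{j-1}),\ c\in\mathbb R\right\},$$

whose dimension is $2\,\mathrm{rank}(\boldsymbol R_{j-1})+1\le M_j$.

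Put $\boldsymbol u_m=\boldsymbol g_m(1:j-1)$ and $\gamma_m=\boldsymbol g_m(j)$. Subtracting the contribution of the known block leaves $M_j$ rank-one measurements of the border:

$$y_{j,m}-\boldsymbol u_m^H\boldsymbol R_{j-1}\boldsymbol u_m=2\,\mathrm{Re}(\gamma_m\boldsymbol u_m^H\boldsymbol b)+|\gamma_m|^2c. \tag{5}$$

These equations are real-linear in $(\boldsymbol b,c)$, and there are at least $\dim\mathcal S_j$ of them. By the following standard fact, they almost surely have only one solution in $\mathcal S_j$.

*Proposition 1:* Let $\mathcal S$ be a fixed real vector space of Hermitian $n\times n$ matrices with $\dim\mathcal S\le p$. Let $\boldsymbol a_1,\ldots,\boldsymbol a_p$ be independent random vectors with densities on $\mathbb C^n$. With probability one, the map $\boldsymbol H\mapsto(\boldsymbol a_m^H\boldsymbol H\boldsymbol a_m)_{m=1}^p$ is injective on $\mathcal S$.

*Proof:* See the Appendix. □

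### B. Recovering $\boldsymbol R$

Repeating this step gives the whole method.

> **Algorithm 1: Recovery by Bordering**
>
> **Input:** The vectors $\boldsymbol g_m$ and the measurements $y_{j,m}$.
>
> **For** $j=1$ **to** $N$:
> 1. Take a matrix $\boldsymbol F$ whose columns are a basis of $\mathrm{col}(\boldsymbol R_{j-1})$, possibly empty.
> 2. Substitute $\boldsymbol b=\boldsymbol F\boldsymbol z$ in (5) and solve for $(\mathrm{Re}\,\boldsymbol z,\mathrm{Im}\,\boldsymbol z,c)$.
> 3. Border $\boldsymbol R_{j-1}$ with $\boldsymbol b$ and $c$ to form $\boldsymbol R_j$.
>
> **Output:** $\boldsymbol R_N$.

*Theorem 1:* Fix a PSD matrix $\boldsymbol R\in\mathbb C^{N\times N}$ of rank at most $K$. With probability one, Algorithm 1 recovers $\boldsymbol R$ exactly from the $(N-K)(2K+1)+K^2$ noiseless measurements along (3).

*Proof:* The space $\mathcal S_j$ depends only on $\boldsymbol R$, so Proposition 1 applies to it and the vectors $\boldsymbol g_m(1:j)$, $m\le M_j$. There are finitely many $j$, so almost surely all $N$ maps are injective. In that event, if $\boldsymbol R_{j-1}$ is correct, the true border is the unique solution of (5) in $\mathcal S_j$. Induction from $\boldsymbol R_0$ gives $\boldsymbol R_N=\boldsymbol R$. The number of measurements is the sum (6) below. □

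*Remark:* The inclusion (4) holds for PSD matrices of any rank. In the same event, the induction therefore shows that no other PSD matrix, of any rank, has the same measurements as $\boldsymbol R$.

## IV. Sample and Computational Complexity Analysis

### A. Sample Complexity

The group sizes in (3) run through the odd numbers until they reach $2K+1$, and then stay constant. Hence

$$\sum_{j=1}^N M_j=\sum_{j=1}^K(2j-1)+(N-K)(2K+1)=K^2+(N-K)(2K+1). \tag{6}$$

### B. Computational Complexity

The blocks $\boldsymbol R_j$ need not be formed. As in the bordering form of the Cholesky factorization, maintain a matrix $\boldsymbol F$ of full column rank with $\boldsymbol R_{j-1}=\boldsymbol F\boldsymbol F^H$. Also maintain $\boldsymbol p_m=\boldsymbol F^H\boldsymbol u_m$ for all $m\le 2K+1$. Then (5) becomes

$$y_{j,m}-\|\boldsymbol p_m\|_2^2=2\,\mathrm{Re}(\gamma_m\boldsymbol p_m^H\boldsymbol z)+|\gamma_m|^2c. \tag{7}$$

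After solving this system, set $\rho=(c-\|\boldsymbol z\|_2^2)^{1/2}$ and update

$$\boldsymbol F\leftarrow\begin{bmatrix}\boldsymbol F&\boldsymbol 0\\ \boldsymbol z^H&\rho\end{bmatrix},\qquad \boldsymbol p_m\leftarrow\begin{bmatrix}\boldsymbol p_m+\gamma_m\boldsymbol z\\ \gamma_m\rho\end{bmatrix}. \tag{8}$$

If $\rho=0$, omit the last column of $\boldsymbol F$ and the last entry of $\boldsymbol p_m$.

To see that $\rho$ is real, choose $\boldsymbol t$ with $\boldsymbol F^H\boldsymbol t=\boldsymbol z$ before the update. The quadratic form of $\boldsymbol R_j$ at $[\boldsymbol t^T\ {-1}]^T$ equals $c-\|\boldsymbol z\|_2^2$, which is therefore nonnegative. The new $\boldsymbol F$ has full column rank, and multiplication gives $\boldsymbol F\boldsymbol F^H=\boldsymbol R_j$.

Each system (7) has at most $2K+1$ equations and unknowns, so it costs $\mathcal O(K^3)$ operations. The updates (8) cost $\mathcal O(K^2)$. A factor of $\boldsymbol R$ is thus obtained in $\mathcal O(NK^3)$ operations, including square roots. The bound stated in [1] is $\mathcal O(NK^4)$ for its smallest admissible systems. Listing all entries of $\boldsymbol R$ from the factor takes a further $\mathcal O(N^2K)$ operations.

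## V. Comparison With Earlier Designs

The proof of the recovery theorem does not use this section. Here we identify the steps that it avoids, and show that bordering also applies to the particular vectors of [1].

### A. Completion From the First $K$ Rows

A proof based on [8] has three parts:

1. Pass to a random basis and prove that the leading $K\times K$ block is almost surely invertible.
2. Obtain the first $K$ rows and the diagonal by polarization.
3. Prove that the Schur complement vanishes and use it to fill in the other entries.

The first part cannot be omitted. For $K=1$ and $\boldsymbol x=[0\ 1\ e^{i\theta}]^T$, the first row and the diagonal of $\boldsymbol x\boldsymbol x^H$ do not depend on $\theta$.

Section III keeps one genericity argument, Proposition 1, and otherwise uses only the one-line inclusion (4). It has no separate stages for measured and completed entries, and it treats this example like any other matrix.

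### B. The Vectors of Wang *et al.*

Let $\boldsymbol V=[\boldsymbol v_1\ \cdots\ \boldsymbol v_N]$ be a Haar-distributed unitary matrix. Put $\boldsymbol V_0=[\boldsymbol v_1\ \cdots\ \boldsymbol v_K]$ and $\boldsymbol V_k=[\boldsymbol V_0\ \boldsymbol v_{K+k}]$. The design of [1] consists of $K^2$ vectors $\boldsymbol V_0\boldsymbol r_m$ and, for each $k=1,\ldots,N-K$, another $2K+1$ vectors $\boldsymbol V_k\boldsymbol w_{k,m}$. Its rank conditions [1, Sec. IV-A] amount to the following:

- Measurement along the $\boldsymbol r_m$ is injective on Hermitian $K\times K$ matrices.
- For each $k$, measurement along the $\boldsymbol w_{k,m}$ is injective on Hermitian $(K+1)\times(K+1)$ matrices that vanish outside the last row and column.

These spaces have real dimensions $K^2$ and $2K+1$. By Proposition 1, independent coefficient vectors with densities satisfy both conditions almost surely.

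*Proposition 2:* Fix a PSD matrix $\boldsymbol R$ of rank exactly $K$, and assume the two conditions above. With probability one, $\boldsymbol R$ is recovered from the noiseless measurements of this design by one linear solve of size $K^2$, followed by $N-K$ bordering steps in the basis $\boldsymbol V$.

*Proof:* Let $\boldsymbol Q=\boldsymbol V^H\boldsymbol R\boldsymbol V$, with leading blocks $\boldsymbol Q_j$. The first $K^2$ measurements determine $\boldsymbol Q_K$ linearly.

The further observation needed for this design is that $\boldsymbol Q_K$ is almost surely invertible. Write $\boldsymbol R=\boldsymbol X\boldsymbol X^H$ with $\boldsymbol X\in\mathbb C^{N\times K}$ of full column rank. Realize $\boldsymbol V_0$ as the Gram–Schmidt orthonormalization $\boldsymbol\Gamma\boldsymbol T$ of a standard complex Gaussian matrix $\boldsymbol\Gamma\in\mathbb C^{N\times K}$, with $\boldsymbol T$ invertible. The square matrix $\boldsymbol X^H\boldsymbol\Gamma$ has a density, so it is almost surely invertible. Hence so is $\boldsymbol Q_K=(\boldsymbol X^H\boldsymbol\Gamma\boldsymbol T)^H(\boldsymbol X^H\boldsymbol\Gamma\boldsymbol T)$.

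Now let $j=K+k$, suppose that $\boldsymbol Q_{j-1}$ is known, and let $(\boldsymbol b,c)$ be the next border. After the contribution of $\boldsymbol Q_K$ is subtracted, the $k$th group determines $c$ and $\boldsymbol b(1:K)$ linearly. By (4), $\boldsymbol b\in\mathrm{col}(\boldsymbol Q_{j-1})$. This space has dimension at most $K$, and its projection to the first $K$ coordinates is onto because $\boldsymbol Q_K$ is invertible. The projection is therefore injective, so $\boldsymbol b$ is determined. Induction gives $\boldsymbol Q$, and $\boldsymbol R=\boldsymbol V\boldsymbol Q\boldsymbol V^H$. □

The independence of the null vectors in [1, Proposition 1] also follows. Since $\boldsymbol Q_K$ is invertible, a nonzero null vector of $\boldsymbol R$ in $\mathrm{col}(\boldsymbol V_k)$ has a nonzero coefficient on $\boldsymbol v_{K+k}$, and this basis vector occurs in no other $\boldsymbol V_l$.

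## VI. Conclusion

Exact recovery of a fixed PSD matrix of rank at most $K$ from $(N-K)(2K+1)+K^2$ nested random rank-one measurements reduces to a count. The $j$th border has at most $2\min(j-1,K)+1$ real degrees of freedom, and that many measurements determine it almost surely. Like the result of [1], this concerns noiseless data and exact arithmetic. We make no claim about stability under noise or rounding.

## Appendix

We prove Proposition 1 by showing that each measurement lowers the dimension of the kernel until it is zero. Let

$$\mathcal N_m=\{\boldsymbol H\in\mathcal S:\ \boldsymbol a_l^H\boldsymbol H\boldsymbol a_l=0\text{ for all }l\le m\},\qquad \mathcal N_0=\mathcal S.$$

For $m<p$, condition on $\boldsymbol a_1,\ldots,\boldsymbol a_m$, and suppose that $\mathcal N_m$ contains some $\boldsymbol H\ne\boldsymbol 0$. The function $\boldsymbol a\mapsto\boldsymbol a^H\boldsymbol H\boldsymbol a$ is a real polynomial in $(\mathrm{Re}\,\boldsymbol a,\mathrm{Im}\,\boldsymbol a)$. It is nonzero at an eigenvector of $\boldsymbol H$ with nonzero eigenvalue, so its zero set has Lebesgue measure zero. Thus, almost surely, $\boldsymbol H\notin\mathcal N_{m+1}$ and $\dim\mathcal N_{m+1}<\dim\mathcal N_m$. Since $\dim\mathcal N_0\le p$, we obtain $\mathcal N_p=\{\boldsymbol 0\}$ with probability one. □
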